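# Lossless transfer learning from one data space to another

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of joint data spaces, a function of smoothness $\gamma$ on a base space is lifted to a function of smoothness $\gamma-(Q-q_2)$ on a target space. We ask when the loss $Q-q_2$ can vanish. For trigonometric and Jacobi expansions in any dimension, we show that the kernel of a lossless lifting lives on countably many affine subspaces. Under polynomial preservation, $Q$ must be an integer and the densities belong locally to the Wiener algebra. This rests on a structure theorem for measures whose Fourier transforms have the least $L^1$ growth that their supports allow. We also show that a nondegenerate, polynomial preserving lifting from a torus to a non-flat Riemannian manifold has loss at least $1/2$, for every choice of eigenbasis. For analytic manifolds the same holds in the opposite direction, where the constant $1/2$ is attained.

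## 1 Introduction

Transfer learning uses what has been learned on one data set to learn a related function on another. If each data set is modeled by a manifold, or more generally by a *data space* [11], this becomes a problem of approximation theory: a function on a base space has to be *lifted* to a target space. Following work of Coifman and Hirn [4], Mhaskar [10] introduced for this purpose the structure now called a *joint data space*. It carries three exponents $(Q,q_1,q_2)$.

Mhaskar and O'Dowd [12] (see also [13]) proved a local lifting theorem, in which smoothness $\gamma$ on the base space yields smoothness $\gamma-(Q-q_2)$ on the target space. Their running example joins two systems of Jacobi functions and has $Q=q_2$. The lifting in that example is multiplication by a fixed function, so it moves no points.

We call $Q-q_2$ the *loss*, and study two questions which do not seem to have been raised: (1) which liftings are lossless, and (2) which spaces can be joined with small loss? The axioms provide no map between the two spaces, only a Lipschitz "joint distance" whose zero set may be a fractal. Nevertheless, for Fourier and Jacobi expansions the answer to (1) is that the lifting is built from affine pieces. When one of the spaces is a torus, the answer to (2) is governed by the curvature of the other.

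The classical ancestor of these results is the Beurling–Helson theorem [1]: a continuous circle map $\varphi$ is affine if the Wiener norms of $e^{in\varphi}$ are bounded. After work of Lebedev, Konyagin and Shkredov [7], and Sanders [15], Ohrysko [14] has weakened the hypothesis to $o(\log n)$, as conjectured by Kahane. Those results concern the graph of a single continuous map. We keep the hypothesis of boundedness, in an averaged form, but allow an arbitrary measure in place of the graph.

For general measures, Deodhar and Iosevich [5] study the relevant uncertainty inequality, and construct Cantor measures of fractional dimension that saturate it up to a factor $n^\epsilon$. Theorem 4.2 describes the measures that saturate it up to a constant, even along one sequence of scales. Cladek and Tao [3] obtain a power saving in the additive energy of Ahlfors–David regular measures of non-integer dimension. Our conclusion is qualitative, but it needs neither regularity nor positivity, and it gives the structure in integer dimension. Flatness of a manifold has been characterized through other properties of eigenfunctions by Toth and Zelditch [18] (uniform boundedness, in the integrable case) and by Greilhuber and Speciel [6] (triple products).

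Several ideas in the proofs are borrowed. The passage from a small Wiener norm to large additive energy of subsets appears in [7, Lemma 4]. The use of the Balog–Szemerédi and Freiman theorems for functions that saturate a Fourier inequality up to a constant follows Christ [2]. Obtaining an exponent $1/2$ from van der Corput's lemma goes back to Leibenson and Kahane (see [9]); we apply it in the time variable of the wave equation.

Sections 2 and 3 recall data spaces and joint data spaces. The main results are stated in Section 4 and proved in Section 5. The Appendix contains the facts we need from additive combinatorics and about Jacobi functions.

## 2 Data spaces

**The constant convention.** We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on fixed objects such as the spaces, cutoffs and exponents. We write $a\sim b$ if $a\lesssim b\lesssim a$.

A **data space** $\Xi=(\mathbb X,d,\mu^*,\{\lambda_k\},\{\phi_k\})$ consists of a compact metric space, a probability measure, numbers $0\le\lambda_k\uparrow\infty$, and continuous real orthonormal functions. For some $q$, balls of radius $r$ have measure $\lesssim r^q$, and
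$$\Big|\sum_k e^{-\lambda_k^2t}\phi_k(x)\phi_k(y)\Big|\lesssim t^{-q/2}e^{-cd(x,y)^2/t},\qquad 0<t\le1 .$$
We put $\hat f(k)=\int f\phi_k\,d\mu^*$. Elements of $\Pi_n=\operatorname{span}\{\phi_k:\lambda_k<n\}$ are called *diffusion polynomials*.

**Example 2.1.** By a **manifold** we mean a smooth, closed, connected Riemannian manifold with normalized volume, together with *any* real orthonormal basis satisfying $-\Delta\phi_k=\lambda_k^2\phi_k$. This is a data space [11].

**Example 2.2.** The circle $\mathbb T$ is a data space with the functions $1,\sqrt2\cos n\theta,\sqrt2\sin n\theta$. So is $[0,\pi]$ with the measure $d\theta/\pi$ and
$$\phi_n(\theta)=\sqrt\pi\,(1-\cos\theta)^{\frac\alpha2+\frac14}(1+\cos\theta)^{\frac\beta2+\frac14}p_n^{(\alpha,\beta)}(\cos\theta),\qquad \lambda_n=n+\tfrac{\alpha+\beta+1}2,$$
where $p_n^{(\alpha,\beta)}$ are the orthonormal Jacobi polynomials [12]. We take $\alpha,\beta>-1/2$, so that each $\phi_n$ vanishes at the endpoints.

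A **trigonometric space** of dimension $D$ is a product of $D$ such circles and intervals, with the product basis and with the numbers $\lambda^2$ added. The torus $\mathbb T^D$ always carries this structure. Unrolling the circles turns the interior into an open set $\Omega\subseteq\mathbb R^D$, on which functions and measures are regarded as periodic. By the Weierstrass theorem, the diffusion polynomials are dense among the continuous functions vanishing on the boundary.

We write $\mathcal F$ for the Fourier transform and $|E|$ for Lebesgue measure. A *cutoff* is a function in $C_c^\infty(\Omega)$ that is a product of functions of one variable. The following is proved in Appendix A.2.

**Proposition 2.3.** *In a trigonometric space, $\|\phi_k\|_1\sim\|\phi_k\|_\infty\sim1$. For every cutoff $\chi$, every $S>0$ and all $n\ge1$,*
$$\int_{|\xi|\le n}|\mathcal F(\chi\phi_k)|\,d\xi\lesssim\Big(1+\frac{\lambda_k}n\Big)^{-S},\qquad \sum_{\lambda_k\le n}|\mathcal F(\chi\phi_k)(\xi)|\lesssim\Big(1+\frac{|\xi|}n\Big)^{-S}.\tag{1}$$
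*In particular, $\|\mathcal F(\chi\phi_k)\|_1\lesssim1$.*

For an affine subspace $V\subseteq\mathbb R^D$, let $\mathcal H_V$ be Lebesgue measure on $V$ (a unit mass if $V$ is a point). The *Wiener algebra* $\mathcal W(V)$ consists of the Fourier transforms of integrable functions, in Euclidean coordinates on $V$.

**Definition 2.4.** A measure on an open subset of $\mathbb R^D$ is of **affine type** if it is a countable sum $\sum_iw_i\mathcal H_{V_i}$, convergent in total variation on compact sets. We take the $V_i$ distinct and omit zero terms.

The measures $\mathcal H_V$ are mutually singular, so this representation is unique. The property is local, and it passes to absolutely continuous measures and to convergent countable sums.

## 3 Joint data spaces

Let $\Xi_1$ (the target) and $\Xi_2$ (the base) be data spaces. We use the following definition from [12].

**Definition 3.1.** A **joint data space** with exponents $(Q,q_1,q_2)$, all positive, is given by

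- a function $d_{1,2}\ge0$ on $\mathbb X_1\times\mathbb X_2$, which is $1$-Lipschitz in each variable;
- a matrix $\mathbf A=(A_{j,k})$;
- numbers $\ell_{j,k}\ge0$, only finitely many of which lie below any given bound.

These must satisfy, uniformly for $x\in\mathbb X_1$, $y\in\mathbb X_2$, $r,n>0$ and $0<t\le1$,
$$\mu_1^*\{d_{1,2}(\cdot,y)\le r\}\lesssim r^{q_1},\qquad \mu_2^*\{d_{1,2}(x,\cdot)\le r\}\lesssim r^{q_2},\tag{2}$$
$$\sum_{\ell_{j,k}<n}|A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y)|\lesssim n^Q,\tag{3}$$
$$\Big|\sum_{j,k}e^{-\ell_{j,k}^2t}A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y)\Big|\lesssim t^{-c_1}e^{-c_2d_{1,2}(x,y)^2/t}.\tag{4}$$
We always assume $\mathbf A\ne0$.

Fix a smooth $h:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
$$\Phi_n(x,y)=\sum_{j,k}h\Big(\frac{\ell_{j,k}}n\Big)A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y),\qquad \sigma_nf(x)=\int\Phi_n(x,y)f(y)\,d\mu_2^*(y).$$
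The **lifting** of $f$ is $\mathcal Ef=\lim_n\sigma_nf$, when the limit exists. The next estimate is the first lemma of [12, Section 5].

**Proposition 3.2.** *For every large $S$, all $n,R\ge1$ and all $x\in\mathbb X_1$,*
$$\int|\Phi_n(x,\cdot)|\,d\mu_2^*\lesssim n^{Q-q_2},\qquad \int_{d_{1,2}(x,\cdot)>R/n}|\Phi_n(x,\cdot)|\,d\mu_2^*\lesssim n^{Q-q_2}R^{q_2-S}.\tag{5}$$

For large $n$, the number $A_{j,k}$ is a Fourier coefficient of $\Phi_n$. Hence (5) forces $Q\ge q_2$. We call the joint data space **lossless** if $Q=q_2$.

The **polynomial preservation condition**, a hypothesis of the lifting theorem in [12], asks for $c^*\ge1$ such that $\sigma_mP=\sigma_{c^*n}P$ whenever $n\ge1$, $P\in\Pi_n(\Xi_2)$ and $m\ge c^*n$. Under this condition, $\mathcal E$ maps diffusion polynomials to diffusion polynomials. Taking $P=\phi_{2,k}$ shows that it also implies the much weaker condition
$$\ell_{j,k}\lesssim1+\lambda_{1,j}+\lambda_{2,k}\qquad\text{whenever }A_{j,k}\neq0.\tag{6}$$

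**Example 3.3.** As in the construction of [4] and [12], a nonzero finite real measure $\nu$ on $\mathbb X_1\times\mathbb X_2$ *generates* the data
$$A_{j,k}=\int\phi_{1,j}\otimes\phi_{2,k}\,d\nu,\qquad \ell_{j,k}^2=1+\lambda_{1,j}^2+\lambda_{2,k}^2,$$
$$d_{1,2}(x,y)=\min_{(x',y')\in\operatorname{supp}\nu}\big(d_1(x,x')+d_2(y,y')\big).$$
The sum in (4) is $e^{-t}$ times the $\nu$-integral of the product of the two heat kernels. So (4) always holds, and only (2) and (3) need checking. Polynomial preservation holds if $A_{j,k}\ne0$ implies $\lambda_{1,j}\lesssim1+\lambda_{2,k}$.

## 4 Lossless lifting in joint data spaces

For an integer $Q\ge1$, call an affine subspace of $\mathbb R^{D_1}\times\mathbb R^{D_2}$ **$Q$-admissible** if it has the form $\{(x,y):T_1x+T_2y=b\}$, where $T_2$ is a $Q\times D_2$ matrix of rank $Q$ and $T_1\ne0$.

**Theorem 4.1.** *Let $\Xi_1,\Xi_2$ be trigonometric spaces of dimensions $D_1,D_2$, and let $\Omega=\Omega_1\times\Omega_2$.*

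*(a) In every lossless joint data space, $\Phi_n\,d\mu_1^*d\mu_2^*$ converges vaguely on $\Omega$ to a nonzero measure $\nu=\sum_iw_i\mathcal H_{V_i}$ of affine type.*

*(b) If (6) also holds, then $Q$ is an integer, every $V_i$ is $Q$-admissible, and $\chi w_i\in\mathcal W(V_i)$ for every cutoff $\chi$.*

*(c) Conversely, let $V_1,\dots,V_m$ be $Q$-admissible, and let $w_i\in\mathcal W(V_i)$ be real with compact support in $\Omega$. The image of $\sum_iw_i\mathcal H_{V_i}$ in $\mathbb X_1\times\mathbb X_2$, if nonzero, generates a joint data space with exponents $(Q,1,Q)$.*

When $Q=D_2$, as in the example of [12], admissible subspaces are graphs of affine maps $\psi_i$. Part (b) and dominated convergence then give weights $v_i$ such that
$$\mathcal Ef(x)=\sum_iv_i(x)f(\psi_i(x))\quad\text{a.e.}$$
for every continuous $f$ that vanishes on the boundary and has a lifting.

Part (b) comes from the following statement, which makes no reference to data spaces.

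**Theorem 4.2.** *Let $u\ne0$ be a complex measure on $\mathbb R^D$ with compact support, and let $Q\ge0$ be real. Suppose that, along some sequence $n\to\infty$,*
$$\big|\{z:\operatorname{dist}(z,\operatorname{supp}u)\le1/n\}\big|\lesssim n^{-Q},\qquad \int_{|\xi|\le n}|\mathcal Fu|\,d\xi\lesssim n^Q.\tag{7}$$
*Then $Q$ is an integer and $u=\sum_iw_i\mathcal H_{V_i}$, where each $V_i$ has codimension $Q$ and $w_i\in\mathcal W(V_i)$.*

Our last theorem concerns curved spaces.

**Theorem 4.3.** *Let $\mathbb M$ be a manifold of dimension $q$. Suppose that a joint data space between $\mathbb M$ and $\mathbb T^q$ satisfies the polynomial preservation condition and has exponents $(Q,q_1,q)$ with*
$$q_1>q-1,\qquad Q<q+\tfrac12 .$$

*(a) If $\mathbb M$ is the target, then $\mathbb M$ is flat.*

*(b) If $\mathbb M$ is the base, then its curvature tensor vanishes on a nonempty open set. In particular, $\mathbb M$ is flat if its metric is real analytic.*

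*Conversely, every flat $\mathbb M$ has an eigenbasis for which such joint data spaces exist in both directions, with exponents $(q,q,q)$.*

**Example 4.4.** *Neither strict inequality can be relaxed in Theorem 4.3(b).* Let the base be $\mathbb S^2$ with the standard real spherical harmonics. For $(s,\varphi)\in\mathbb T^2$, let $\psi(s,\varphi)$ be the point with height $\frac12\cos s$ and longitude $\varphi$. Apply Example 3.3 to the kernel of
$$Tf(s,\varphi)=\sin s\,\big[f(\psi(s,\varphi))+f(\psi(s,\varphi+\pi))\big].$$
Let $Y$ have degree $l$ and order $m$. If $m$ is odd, then $TY=0$. If $m$ is even, then $TY$ is $\cos m\varphi$ or $\sin m\varphi$ times a trigonometric polynomial in $s$ of degree at most $l+1$. So polynomial preservation holds.

Since $\sin^2s\le|\sin s|$, a change of variables gives $\|TY\|_2\lesssim1$. The coefficients of $TY$ therefore have $\ell^1$ norm $\lesssim(l+1)^{1/2}$. The addition formula and the Cauchy–Schwarz inequality give $\sum_{\deg Y\le n}|Y(y)|\lesssim n^2$, so (3) holds with $Q=5/2$. A condition $|\cos s-a|\le r$ confines $s$ to a set of measure $\lesssim r^{1/2}$. Thus the exponents are $(5/2,3/2,2)$.

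Now take instead for $Tf(s,\varphi)$ the value of $f$ on the equator at longitude $\varphi$. Each $TY$ is a multiple of one basis function, and $\sum_{\deg Y\le n}\|TY\|_2^2\lesssim n^2$. The same argument gives polynomial preservation and exponents $(2,1,2)$.

**Example 4.5.** *Theorems 4.1(b) and 4.2 do not survive an arbitrarily small loss.* By [9, Corollary 3], there is a nowhere linear real $\varphi\in C^1(\mathbb T)$ for which the Wiener norm of $e^{i\lambda\varphi}$ is $O(\log^2|\lambda|)$ as $|\lambda|\to\infty$, $\lambda\in\mathbb R$. For small $\delta>0$, the kernel of $f\mapsto f(x+\delta\varphi(x))$ generates a joint data space with exponents $(1+\epsilon,1,1)$ for every $\epsilon>0$. Its support contains no segment. Likewise, for each $Q\in(0,1)$, the Cantor measures of [5, Lemma 3.1] satisfy (7) with $n^{Q+\epsilon}$ in the second estimate.

**Remark 4.6.** The loss is a property of the joint data space, and the operator $\mathcal E$ may behave better than it predicts. For instance, $T$ in Example 4.4 preserves every class $C^k$. Our results determine what the variation bound (3) is able to certify. They leave open the case of two curved manifolds, and whether analyticity is needed in Theorem 4.3(b).

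## 5 Proofs

The first lemma is the main step toward Theorems 4.1 and 4.2.

**Lemma 5.1.** *Let $F_n$ be continuous functions on $\mathbb R^D$ and let $m_n>0$. Suppose that*
$$\|F_n\|_1\lesssim1,\qquad\|\mathcal FF_n\|_1\lesssim m_n,\qquad\lim_{\epsilon\to0}\sup_n\int_{\{|F_n|\le\epsilon m_n\}}|F_n|\,dz=0.\tag{8}$$
*If $F_n\,dz\to u$ vaguely, then $u$ is of affine type.*

*Proof.* We pass to subsequences freely. Let $|F_n|\,dz\to\tau$ vaguely. Since $|u|\le\tau$, it suffices to show that $\tau$ is of affine type.

Suppose it is not. The Borel sets on which $\tau$ is of affine type are closed under countable unions, so one of them has maximal measure. Choose a compact $K$ in its complement with $\tau(K)>0$. By maximality,
$$\text{no nonzero positive measure of affine type is dominated by }\tau|_K.\tag{9}$$
Take shrinking neighborhoods of $K$ with $\tau$-null boundaries. A diagonal argument gives open sets $U_n$, all contained in one ball $B$, such that $1_{U_n}|F_n|\,dz\to\tau|_K$ weakly.

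*Step 1: additive energy.* By (8), we can fix $\epsilon>0$ so that the open sets $E_n=U_n\cap\{|F_n|>\epsilon m_n\}$ satisfy $\int_{E_n}|F_n|\ge\tau(K)/2$ for large $n$. Since $\|F_n\|_\infty\lesssim m_n$, we have $|E_n|\sim1/m_n$. Put $G_n=F_n1_{E_n}$. Then
$$\|\mathcal FF_n\|_{4/3}\le\|\mathcal FF_n\|_1^{3/4}\|\mathcal FF_n\|_\infty^{1/4}\lesssim m_n^{3/4},\qquad \|\mathcal FG_n\|_4\sim\|G_n*G_n\|_2^{1/2}.$$
Plancherel's theorem and Hölder's inequality give
$$m_n\lesssim\int F_n\overline{G_n}\lesssim\|\mathcal FF_n\|_{4/3}\|\mathcal FG_n\|_4\lesssim m_n^{7/4}\|1_{E_n}*1_{E_n}\|_2^{1/2}.$$
Hence $\|1_{E_n}*1_{E_n}\|_2^2\gtrsim|E_n|^3$.

*Step 2: progressions.* By Proposition A.1, there is $E_n'\subseteq E_n$ with $|E_n'|\gtrsim1/m_n$, all of whose points have the form
$$a+\sum_{i=1}^rk_iv_i+\delta z,\qquad k_i\in\{0,\dots,N_i-1\},\quad z\in[0,1)^D.\tag{10}$$
Here $a,v_i,N_i,\delta,r$ depend on $n$, and
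$$r\lesssim1,\qquad\delta\to0,\qquad\delta^D\prod_iN_i\lesssim1/m_n.$$
We may assume that $r$ is constant and that each $N_i$ is constant or tends to infinity. For the indices of the first kind, fix $k_i$ by the pigeonhole principle and absorb $k_iv_i$ into $a$. This costs a constant factor in $|E_n'|$. So we may assume that every $N_i\to\infty$, allowing $r=0$.

Let $\rho_n$ be the law of (10) when the $k_i$ and $z$ are independent and uniform. Its density on $E_n'$ is at least $(\delta^D\prod N_i)^{-1}\gtrsim m_n$. Therefore
$$\tau_n:=1_{E_n'}|F_n|\,dz\lesssim\rho_n,\qquad\tau_n(B)\gtrsim1.\tag{11}$$

*Step 3: the limit.* If $v_i\ne0$, conditioning on all variables except $k_i$ gives
$$1\lesssim\rho_n(B)\le\frac1{N_i}+\frac{\operatorname{diam}B}{N_i|v_i|}.$$
Thus each $N_iv_i$ is bounded, and then so is $a$. Let $N_iv_i\to v_i^*$ and $a\to a^*$. Then $\rho_n$ converges weakly to the image $\rho$ of Lebesgue measure on $[0,1]^r$ under $t\mapsto a^*+\sum t_iv_i^*$. This measure is absolutely continuous with respect to $\mathcal H_V$, where $V=a^*+\operatorname{span}\{v_i^*\}$.

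By (11), a weak limit of $\tau_n$ is nonzero and dominated by a multiple of $\rho$. It is also dominated by $\tau|_K$. This contradicts (9). ∎

*Proof of Theorem 4.2.* Let $n$ run through the given sequence. Choose a radial Schwartz function $\kappa\ge0$ with $\int\kappa=1$, $\kappa(0)>0$, and $\mathcal F\kappa$ supported in the unit ball. Put $F_n=u*\big(n^D\kappa(n\,\cdot)\big)$. Then $\|F_n\|_1\lesssim1$ and $\|\mathcal FF_n\|_1\lesssim n^Q$.

By (7), a maximal $1/n$-separated subset of $\operatorname{supp}u$ has $\lesssim n^{D-Q}$ points. So for $R\ge1$, the $R/n$-neighborhood of the support has measure $\lesssim R^Dn^{-Q}$. Integrating separately over this neighborhood and its complement,
$$\int_{\{|F_n|\le\epsilon n^Q\}}|F_n|\lesssim\epsilon R^D+\int_{|z|>R}\kappa .$$
Thus (8) holds with $m_n=n^Q$, and $u$ is of affine type.

Let $w\mathcal H_V$ be one of its terms, and let $p$ be the codimension of $V$. The support of $u$ meets $V$ in a set of positive $\mathcal H_V$-measure, whose $1/n$-neighborhood has volume $\gtrsim n^{-p}$. Hence $p\ge Q$.

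By the Lebesgue–Besicovitch differentiation theorem, for $\mathcal H_V$-almost every $z\in V$ the ratio
$$r^{p-D}\,\big|u-w(z)\mathcal H_V\big|\big(B(z,r)\big)$$
is bounded for $r>0$ and tends to $0$ as $r\to0$. Summing over dyadic annuli about $z$, we obtain
$$n^{-p}F_n(z)\to w(z)\int_V\kappa(z-z')\,d\mathcal H_V(z').\tag{12}$$
The last integral is a positive constant independent of $z$. Since $\|F_n\|_\infty\lesssim n^Q$ and $w\neq0$, it follows that $p\le Q$. So $Q=p$ is an integer.

The restrictions of $n^{-Q}F_n$ to $V$ are Fourier transforms of measures of bounded total variation. By (12) and weak* compactness, $w$ agrees almost everywhere with the Fourier transform of a finite measure. Since $w$ is integrable, that measure is absolutely continuous. Thus $w\in\mathcal W(V)$. ∎

*Proof of Theorem 4.1.* The product $\mathbb X_1\times\mathbb X_2$ is a trigonometric space, with basis $\Psi_{j,k}=\phi_{1,j}\otimes\phi_{2,k}$ and frequencies $\Lambda_{j,k}=(\lambda_{1,j}^2+\lambda_{2,k}^2)^{1/2}$.

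(a) By (5), the $\Phi_n$ are bounded in $L^1$. Their integrals against $\Psi_{j,k}$ converge to $A_{j,k}$. By density, they converge weak* on the interior to a measure $\nu$ with $\int\Psi_{j,k}\,d\nu=A_{j,k}$. In particular, $\nu\ne0$.

Integrating (3) and using $\|\Psi_{j,k}\|_1\gtrsim1$ gives
$$\sum_{\ell_{j,k}<n}|A_{j,k}|\lesssim n^Q.\tag{13}$$
For a cutoff $\chi$, put $F_n=\chi\Phi_n$. By Proposition 2.3, $\|\mathcal FF_n\|_1\lesssim n^Q$. Splitting according to whether $d_{1,2}\le R/n$, and using (2) and (5),
$$\int_{\{|F_n|\le\epsilon n^Q\}}|F_n|\lesssim\epsilon R^Q+R^{Q-S}.$$
By Lemma 5.1, $\chi\nu$ is of affine type. Since $\chi$ is arbitrary, so is $\nu$.

(b) By (5), $\nu$ is supported in $Z=\{d_{1,2}=0\}$. The $1/n$-neighborhood of $Z$ lies in $\{d_{1,2}\le2/n\}$, which has measure $\lesssim n^{-Q}$ by (2). By (6) and (13), $\sum_{\Lambda_{j,k}\le n}|A_{j,k}|\lesssim n^Q$ for $n\ge1$. Fatou's lemma and (1), with $S>Q$, now give
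$$\int_{|\xi|\le n}|\mathcal F(\chi\nu)|\lesssim\sum_{j,k}|A_{j,k}|(1+\Lambda_{j,k}/n)^{-S}\lesssim n^Q.$$
So Theorem 4.2 applies to every nonzero $\chi\nu$. It yields all the assertions except admissibility.

Write $V_i=\{T_1x+T_2y=b\}$ with $Q$ independent equations. By (5), the projection of $|\nu|$ to $\mathbb X_1$ is $\lesssim\mu_1^*$. Hence $V_i$ projects onto $\mathbb R^{D_1}$, which means that $T_2$ has rank $Q$. Since $w_i$ is continuous and nonzero, $Z$ contains a relatively open piece of $V_i$. If $T_1=0$, then $Z\supseteq O\times\{y\}$ for some $y$ and some nonempty open $O$. This contradicts (2).

(c) Let $u=\sum w_i\mathcal H_{V_i}$, and take a cutoff $\chi$ equal to $1$ on its support. By Parseval's identity and (1), for $n\ge1$,
$$\sum_{\ell_{j,k}<n}|A_{j,k}|\lesssim\sum_i\int|\mathcal F(w_i\mathcal H_{V_i})(\xi)|\,(1+|\xi|/n)^{-S}d\xi.$$
The function $|\mathcal F(w_i\mathcal H_{V_i})|$ is integrable along $V_i$ and constant in the $Q$ normal directions. So the right side is $\lesssim n^Q$, which proves (3).

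For small $r$ and $(x,y)$ in a fixed period box, $d_{1,2}(x,y)\le r$ implies $|T_1x+T_2y-b|\lesssim r$ for one of finitely many translates of the $V_i$. Admissibility then gives (2) with $q_1=1$ and $q_2=Q$. ∎

Theorem 4.3 needs two more lemmas. The first extracts smooth maps from the axioms.

**Lemma 5.2.** *Let $\Xi_1,\Xi_2$ be manifolds. Suppose that $q_2=q=\dim\mathbb X_2$, that $Q<q+1$, and that polynomial preservation holds. Then $\sigma_nf\to\mathcal Ef$ uniformly for every smooth $f$. Near each point of a dense open set $G\subseteq\mathbb X_1$,*
$$\mathcal Ef(x)=\sum_{i=1}^mw_i(x)f(\psi_i(x)),\qquad f\in C^\infty(\mathbb X_2).\tag{14}$$
*Here $m\ge0$, the $w_i$ are smooth and nowhere zero, the $\psi_i$ are smooth maps with distinct values at each point, and $d_{1,2}(x,\psi_i(x))=0$.*

*Proof.* Fix $\gamma\in(Q-q,1)$ and put $P_n=\sum_kh(\lambda_{2,k}/n)\hat f(k)\phi_{2,k}$. The kernel of $f\mapsto P_n$ has integral $1$ and is $\lesssim n^q(1+nd_2)^{-S}$ [12, Section 2]. So $\|f-P_n\|_\infty\lesssim n^{-\gamma}\|f\|_{C^\gamma}$. For $n\le n'\le2n$, polynomial preservation and (5) give
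$$\|\sigma_{c^*n'}f-\sigma_{c^*n}f\|_\infty=\|(\sigma_{c^*n'}-\sigma_{c^*n})(f-P_n)\|_\infty\lesssim n^{Q-q-\gamma}\|f\|_{C^\gamma}.$$
Hence $\sigma_nf$ converges uniformly, and $\|\mathcal Ef\|_\infty\lesssim\|f\|_{C^\gamma}$.

Let $Z_x=\{y:d_{1,2}(x,y)=0\}$. Its $r$-neighborhood has measure $\lesssim r^q$ by (2), so $\#Z_x\lesssim1$. By (5), $\mathcal Ef(x)=0$ if $f$ vanishes near $Z_x$. Since $\gamma<1$, every smooth function vanishing on $Z_x$ is a $C^\gamma$ limit of such functions. Therefore $\mathcal Ef(x)=\int f\,d\nu_x$ for smooth $f$, where $\nu_x$ is a measure on $Z_x$.

Let $m(x)$ be the number of atoms of $\nu_x$. Given $x_0$, choose smooth bumps $\chi_i$ with small disjoint supports, equal to $1$ near the respective atoms $y_i$ of $\nu_{x_0}$. Each $\mathcal E\chi_i$ is nonzero near $x_0$, so $m$ is lower semicontinuous. Being bounded and integer valued, it is locally constant on a dense open set $G$.

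For $x$ near $x_0\in G$, the measure $\nu_x$ has exactly one atom $\psi_i(x)$ in each $\operatorname{supp}\chi_i$, and no others. Shrinking the bumps shows that $\psi_i(x)\to y_i$ as $x\to x_0$. Consequently the masses are $w_i=\mathcal E\chi_i$ near $x_0$, and they are continuous.

To prove smoothness, let $f_r$ run through the $m(q+1)$ functions $\chi_i$ and $\chi_iy^a$, where the $y^a$ are coordinates near $y_i$. The map
$$J:(v_i,z_i)_{i\le m}\mapsto\Big(\sum_iv_if_r(z_i)\Big)_r$$
has invertible differential at $(w_i(x_0),y_i)_i$. This remains true when the $f_r$ are replaced by sufficiently $C^1$-close diffusion polynomials. After that replacement, $J(w(x),\psi(x))=(\mathcal Ef_r(x))_r$ is smooth in $x$. The inverse function theorem completes the proof. ∎

In the next lemma, primes refer to the torus.

**Lemma 5.3.** *Let $\mathbb M$ be a manifold, and let a matrix $(B_{j,k})$ satisfy*
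$$\sum_{\lambda_j,\lambda_k'\le n}|B_{j,k}|\,\|\phi_j\|_1\lesssim n^Q,\qquad n\ge1,\tag{15}$$
*with $Q<q+1/2$. Let $\psi:U\to U'$ be a smooth map from an open subset of $\mathbb M$ to a small open subset of $\mathbb T^q$. Let $w$ be smooth, real and nowhere zero on $U$. Suppose that*
$$\sum_{j,k}B_{j,k}\hat g(j)\hat f(k)=\int g\,w\,(f\circ\psi)\,d\mu^*,\qquad g\in C_c^\infty(U),\ f\in C_c^\infty(U').\tag{16}$$
*Then the functions $\langle\nabla\psi^a,\nabla\psi^b\rangle$, $1\le a,b\le q$, are locally constant.*

*Proof.* Regard $U'$ as a subset of $\mathbb R^q$, and suppose the conclusion fails. By polarization, there are a unit vector $\omega_0$ and a point $y_0\in U$ such that $\varphi=\omega_0\cdot\psi$ satisfies $\nabla|\nabla\varphi|^2(y_0)\ne0$. In particular, $\nabla\varphi(y_0)\ne0$.

*Step 1: the phase.* Near $(0,y_0,\omega_0)$, let $\Theta(t,y,\omega)$ be the smooth solution of
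$$\partial_t\Theta=|\nabla_y\Theta|,\qquad\Theta(0,y,\omega)=\omega\cdot\psi(y).$$
We claim that $\partial_t^2\Theta(\cdot,\cdot,\omega_0)$ does not vanish identically on any neighborhood of $(0,y_0)$. Otherwise $\Theta=\varphi+tb$ there, with $b=|\nabla\varphi|$. Then $b^2=|\nabla\varphi+t\nabla b|^2$ for all small $t$, which forces $\nabla b=0$, a contradiction.

*Step 2: the wave.* Choose a cutoff $\chi$ in $U'$ equal to $1$ near $\psi(y_0)$, and put $f_\xi(z)=\chi(z)e^{i\xi\cdot z}$. Choose a real $\beta\in C_c^\infty(U)$, equal to $1$ near $y_0$, with support so small that $\chi\circ\psi=1$ on it. For $\xi=R\omega$ with $\omega$ a unit vector near $\omega_0$, let
$$v(t,\cdot)=\cos(t\sqrt{-\Delta})\big(\beta we^{i\xi\cdot\psi}\big).$$

We approximate $v$ by geometrical optics [8]. Put $\Box=\partial_t^2-\Delta$ and
$$\mathcal T=2(\partial_t\Theta)\partial_t-2\langle\nabla\Theta,\nabla\,\cdot\,\rangle+\Box\Theta.$$
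Solve $\mathcal Ta=0$ and $\mathcal Ta_1=i\Box a$, with $a=\beta w/2$ and $a_1=0$ at $t=0$. Then $\tilde v=(a+a_1/R)e^{iR\Theta}$ satisfies $\Box\tilde v=O(1/R)$, and $\tilde v(t)+\tilde v(-t)$ has the same Cauchy data as $v$. By Duhamel's formula, for some $\delta>0$,
$$\|v(t)-\tilde v(t)-\tilde v(-t)\|_2\lesssim1/R,\qquad|t|\le\delta,\tag{17}$$
uniformly in $\omega$. Decrease $\delta$ so that $\beta=1$ on the ball $\mathbb B(y_0,2\delta)$, and so that $|a|\gtrsim1$ and $\partial_t\Theta\gtrsim1$ on $[-\delta,\delta]\times\mathbb B(y_0,\delta)$.

*Step 3: a test function.* By Step 1, there is a smooth nonzero $\rho\ge0$, supported in this cylinder, such that $|\partial_t^2\Theta|\gtrsim1$ on its support for all $\omega$ in a fixed cap about $\omega_0$. Put
$$F=\rho e^{-iR\Theta},\qquad g=\int\cos(t\sqrt{-\Delta})F(t,\cdot)\,dt.$$
By finite propagation speed, $g$ is supported where $\beta=1$. So (16) gives
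$$\sum_{j,k}B_{j,k}\hat g(j)\hat f_\xi(k)=\iint vF\,dt\,d\mu^*=\iint a\rho\,dt\,d\mu^*+O(1/R).\tag{18}$$
For the second equality we used (17). The term $\tilde v(-t)$ contributes $O(1/R)$, since the $t$-derivative of $\Theta(-t)-\Theta(t)$ is bounded away from zero. As $a$ is real and of one sign on the cylinder, (18) has modulus $\gtrsim1$ for large $R$.

On the other hand,
$$\hat g(j)=\int\phi_j(y)\int\cos(t\lambda_j)\,\rho\,e^{-iR\Theta}\,dt\,d\mu^*(y).$$
The inner integral is $O(R^{-1/2})$ by van der Corput's lemma. When $\lambda_j$ exceeds a large multiple of $R$, it is $O(\lambda_j^{-S-1})$ by integration by parts. Thus, for $n/2\le R\le n$ and large $n$,
$$n^{1/2}\lesssim\sum_{j,k}|B_{j,k}|\,\|\phi_j\|_1(1+\lambda_j/n)^{-S}|\hat f_\xi(k)|.$$
This holds on a set of $\xi$ of measure $\sim n^q$. Also, $\hat f_\xi(k)$ is a constant multiple of $\mathcal F(\chi\phi_k')(-\xi)$. Integrating in $\xi$, and using (1) and (15) with $S>Q$, we get
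$$n^{q+1/2}\lesssim\sum_{j,k}|B_{j,k}|\,\|\phi_j\|_1(1+\lambda_j/n)^{-S}(1+\lambda_k'/n)^{-S}\lesssim n^Q.$$
This contradicts $Q<q+1/2$. ∎

*Proof of Theorem 4.3.* Lemma 5.2 applies. We first show that each branch $\psi_i$ in (14) is a local diffeomorphism at a dense set of points. If not, it has constant rank at most $q-1$ near some $x_0$. With $y=\psi_i(x_0)$, the rank theorem gives, for small $r$,
$$\mu_1^*\{d_{1,2}(\cdot,y)\le r\}\ge\mu_1^*\{x:d_2(\psi_i(x),y)\le r\}\gtrsim r^{q-1}.$$
This contradicts $q_1>q-1$.

Let $B=\mathbf A$ in case (a), and let $B$ be its transpose in case (b). Integrating (3), and using (6) and Proposition 2.3, gives (15). By (3) and (6), the $A_{j,k}$ grow at most polynomially in the frequencies. So for smooth $f$ and $g$,
$$\sum_{j,k}A_{j,k}\hat g(j)\hat f(k)=\lim_n\int g\,\sigma_nf\,d\mu_1^*=\int g\,\mathcal Ef\,d\mu_1^*.$$

Let $x_0\in G$ be a point where $m\ge1$ and $\psi_1$ is a local diffeomorphism. If $g$ is supported near $x_0$ and $f$ near $\psi_1(x_0)$, only the first branch contributes. In case (a), this is (16) with $\psi=\psi_1$. In case (b), a change of variables gives (16) with $\psi=\psi_1^{-1}$. In both cases $\psi$ is a chart on $\mathbb M$, and Lemma 5.3 says that the inverse metric has constant coefficients in this chart. So the curvature vanishes on its domain.

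Since $\mathbf A\ne0$, some $P=\mathcal E\phi_{2,k}$ is a nonzero finite sum of eigenfunctions on $\mathbb X_1$. If $P$ vanished on an open set, so would each of its eigencomponents, which are obtained by applying polynomials in $\Delta$ to $P$. Unique continuation for eigenfunctions excludes this. Hence $m\ge1$ on a dense open set, and the points $x_0$ above are dense in $\mathbb X_1$. This proves (b), and (a) follows by continuity of the curvature.

For the converse, let $\mathbb M$ be flat. Bieberbach's theorem gives a normal covering $\pi:\mathbb T^q\to\mathbb M$, with a finite deck group $\Gamma$ of affine maps, such that the pulled back metric is constant. Group the exponentials on $\mathbb T^q$ into orbits under $\Gamma$ and conjugation, ignoring scalar factors. Each orbit spans a space of dimension at most $2\#\Gamma$, contained in one eigenspace of the pulled back Laplacian. Real orthonormal bases of the $\Gamma$-invariant parts of these spaces descend to an eigenbasis of $\mathbb M$.

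Each $\phi_k\circ\pi$ is then a combination, with bounded coefficients, of boundedly many basis functions of $\mathbb T^q$ with frequencies $\sim\lambda_k$. Apply Example 3.3 to the image of Haar measure under $x\mapsto(x,\pi x)$, or under $x\mapsto(\pi x,x)$. The sum in (3) has $O(n^q)$ nonzero terms, all bounded, and polynomial preservation holds. Since $\pi$ is a finite covering, (2) holds with $q_1=q_2=q$. ∎

## Appendix

### A.1 Sets of large additive energy

The Balog–Szemerédi–Gowers theorem and Freiman's theorem [17, Chapters 2 and 5] together give the following. Suppose that a set $\Gamma\subset\mathbb Z^D$ of $N$ points contains at least $\eta N^3$ solutions of $a+b=c+d$. Then at least $N/C$ of its points lie in a progression
$$\Big\{a+\sum_{i\le r}k_iv_i:0\le k_i<N_i\Big\},\qquad r\le C,\quad\prod_iN_i\le CN,$$
where $C=C(\eta,D)$. We use a continuous form; compare [2, Propositions 5.6 and 5.7].

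**Proposition A.1.** *Let $E\subset\mathbb R^D$ be nonempty, bounded and open, with $\|1_E*1_E\|_2^2\ge\eta|E|^3$. For all sufficiently small $\delta$, there is $E'\subseteq E$ with $|E'|\ge|E|/C$ whose points have the form (10), with $r\le C$ and $\delta^D\prod N_i\le C|E|$. Here $C$ depends only on $\eta$ and $D$.*

*Proof.* Let $E_\delta=\delta(\Gamma+[0,1)^D)$ be the union of the grid cubes contained in $E$. Then $1_{E_\delta}\to1_E$ in $L^1$ and $L^2$ as $\delta\to0$. The integer translates of $1_{[0,1)^D}*1_{[0,1)^D}$ form a partition of unity, so Jensen's inequality gives
$$\|1_{E_\delta}*1_{E_\delta}\|_2^2\le\delta^{3D}\,\#\{(a,b,c,d)\in\Gamma^4:a+b=c+d\}.$$
For small $\delta$, the discrete statement therefore applies to $\Gamma$ with $\eta/2$. ∎

### A.2 Jacobi functions

*Proof of Proposition 2.3.* The Jacobi functions of Example 2.2 are uniformly bounded [16, Theorem 7.32.2]. So are their products, and $1\le\|\phi_k\|_1\|\phi_k\|_\infty$ gives the first assertion.

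In one dimension, $-\phi_k''+\mathcal V\phi_k=\lambda_k^2\phi_k$. Here $\mathcal V=0$ on the circle, while on the interval [16, (4.24.2)]
$$\mathcal V(\theta)=\frac{\alpha^2-1/4}{4\sin^2(\theta/2)}+\frac{\beta^2-1/4}{4\cos^2(\theta/2)}.$$
Put $I(\chi)=\int\chi\phi_ke^{-i\xi\theta}d\theta$. Integration by parts gives
$$(\lambda_k^2-\xi^2)I(\chi)=2i\xi I(\chi')+I(\mathcal V\chi-\chi'').$$
Starting from $|I(\chi)|\lesssim1$, induction yields $|I(\chi)|\lesssim(1+||\xi|-\lambda_k|)^{-S}$ for every $S$ and every cutoff $\chi$.

In dimension $D$, let $\boldsymbol\lambda_k$ be the vector of frequencies of the factors of $\phi_k$, and let $\xi^+=(|\xi_1|,\dots,|\xi_D|)$. Taking products,
$$|\mathcal F(\chi\phi_k)(\xi)|\lesssim(1+|\xi^+-\boldsymbol\lambda_k|)^{-S-D-1}.$$
We have $|\boldsymbol\lambda_k|=\lambda_k$, and each unit ball contains boundedly many $\boldsymbol\lambda_k$. Integrating in $\xi$, or summing in $k$, proves (1). ∎
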